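# Canonical Context-Free Grammars and Symmetry: A Factorial Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

A strong learner for context-free grammars has to settle on one structure for each language, and so it defines a canonical grammar. Clark (2015) gave two constructions of such grammars, with the aim of keeping the number of nonterminals small. We determine how closely any construction can approach this aim in the worst case, assuming only that it commutes with renaming the terminals. For every $n\ge 3$ there is a language over $n$ letters that has a grammar with seven nonterminals, but to which no such construction can assign fewer than $n!$. This holds even if only the unlabelled trees are required to be canonical. It is tight up to a constant, since a factor of $n!$ always suffices. For total size, we prove the bound $n!$ for finite languages that have grammars of polynomial size and lie in both of Clark's classes. Both lower bounds apply to every strongly learnable class of grammars that is closed under renaming.

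## 1 Introduction

We study how large canonical context-free grammars have to be. Such grammars arise in strong learning (Clark, 2014), where the learner sees only strings but must recover the trees of the target grammar, so the language has to determine the trees. Clark (2015) uses the syntactic concept lattice to define canonical grammars for two classes of languages, $\mathfrak L_{\rm P}$ and $\mathfrak L_{\rm MJ}$. Canonical forms for other classes are given by Coste and Nicolas (2019) and Kuriyama (2026).

One of Clark's stated goals is economy of nonterminals. He declines to take a smallest grammar, partly because there may be several with different structures, and selects nonterminals by algebraic criteria instead. His Example 5 shows that the first construction can be wasteful: it gives about $2^n$ nonterminals for a finite language over $n$ letters. That example concerns only the one construction, since listing the strings gives a canonical grammar of quadratic size. It leaves open whether a better criterion could always come close to the minimum.

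We show that no criterion can, provided that it is indifferent to the names of the letters. Both of Clark's constructions have this property, as does any definition made from the lattice without arbitrary choices. It is also a natural linguistic requirement: exchanging the spellings of two words should not move any constituent boundaries. Under this requirement we prove two results.

- The worst-case ratio between the number of nonterminals in a canonical grammar and the minimum number is $\Theta(n!)$ for the best possible construction. The lower bound comes from a language that can be generated with seven nonterminals (Theorem 1).
- For total size the corresponding ratio is $n!$ up to a polynomial factor, already on finite languages in $\mathfrak L_{\rm P}\cap\mathfrak L_{\rm MJ}$ (Theorem 2).

The lower bounds allow productions of any length and nonterminals of any kind, and they make no computational assumptions.

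We know of no earlier lower bound that applies to all such constructions. The closest precedent is in linear programming. Yannakakis (1991) proved lower bounds for symmetric formulations, and Kaibel et al. (2012) showed that requiring symmetry can cost a superpolynomial factor. We use two standard tools for grammars. One is the choice of a node with a yield of intermediate size, as in Filmus (2011) and Mengel and Vinall-Smeeth (2025). The other is the exchange of subtrees within a large set of strings, as in Ogden et al. (1985). Our language also contains overlapping comparisons, a device familiar from inherent ambiguity (Parikh, 1966). The new step is to arrange these comparisons so that the shape of a tree commits the grammar to a linear order on the alphabet.

Section 2 fixes notation. Section 3 relates learning to symmetry and gives the upper bound. Sections 4 and 5 define the language and its small grammar. We prove the lower bound in Section 6 and transfer it to finite languages in Section 7. A three-letter example and a discussion follow.

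## 2 Preliminaries

### 2.1 Strings and Renamings

Let $\Sigma=\{a_1,\dots,a_n\}$ with $n\ge3$, and write $\lambda$ for the empty string. A *renaming* is a permutation $\pi$ of $\Sigma$. It acts on strings, languages, trees and grammars by replacing each terminal $a$ with $\pi a$.

### 2.2 Grammars and Trees

A grammar is a context-free grammar $G=\langle\Sigma,V,S,P\rangle$, and its language is $\mathcal L(G)$. Unary and empty productions are allowed. The *size* of $G$ is $|G|=\sum_{A\to\alpha\in P}(1+|\alpha|)$. Its *rank* is the greatest length of a right hand side.

Erasing the nonterminal labels from a complete derivation tree gives its *skeleton*. We write $\mathcal T(G)$ for the set of skeletons of $G$, so that $\mathcal T(\pi G)=\pi\mathcal T(G)$. Two grammars are *structurally equivalent* if they have the same skeletons (Paull and Unger, 1968). They are *isomorphic* if they differ only in the names of their nonterminals, which is a stronger condition.

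The *span* of a node is the interval of positions occupied by the terminals below it. If $I$ is a span of length at least two, the *node at $I$* is the highest node with that span. It is an interior node, and in a derivation tree we call its nonterminal the *label of $I$*.

### 2.3 The Syntactic Concept Lattice

The following notions from Clark (2015) are needed only in Section 7. Fix a language $L$. A context $l\Box r$ *admits* $w$ if $lwr\in L$. A set of strings is *closed* if it is the set of all strings admitted by every member of some set of contexts. The closed sets form a lattice, which is finite when $L$ is regular.

A closed set $X$ is *prime* if it is not a concatenation $YZ$ of closed sets both different from $X$. It is MSI if it is the set admitted by a single context, and JSI if it is the least closed set containing some one string. The *unit* is the least closed set containing $\lambda$. As in Clark's grammars, we disregard $\emptyset$, and also $\Sigma^*$ when no context admits all of it.

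A language is in $\mathfrak L_{\rm P}$ if its lattice has finitely many primes and no infinite chains, and each nonunit closed set has a unique maximal factorisation into nonunit primes.

Let $M$ be the set of nonunit primes that are both MSI and JSI. A nonempty language $L$ without $\lambda$ is in $\mathfrak L_{\rm MJ}$ if:

1. $M$ is finite;
2. whenever a context admits a letter, it admits all of some member of $M$ containing that letter;
3. for each $X\in M$, the set of sequences over $M$ whose product is properly contained in $X$ is finitely Noetherian, and so is the set of those whose product is contained in $L$.

Here *finitely Noetherian* means that, under inclusion of products, there are finitely many maximal sequences and every sequence lies below one of them. Any finite set of sequences qualifies.

## 3 Strong Learning and Symmetry

A learner receives information that depends only on the target language. This may include positive examples, negative examples and answers to membership queries. The learner *strongly learns* a class of grammars if, for each $G$ in the class and each presentation of $\mathcal L(G)$, it converges to a grammar structurally equivalent to $G$. Requiring isomorphism is more demanding, so our lower bounds cover that definition too.

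**Definition 1.** *Consider a class of context-free languages over $\Sigma$ that is closed under renaming. An* equivariant construction *on it assigns to each language $L$ a grammar $\mathcal G(L)$ for $L$, in such a way that $\mathcal G(\pi L)$ and $\pi\mathcal G(L)$ are structurally equivalent for every renaming $\pi$.*

**Definition 2.** *A grammar $G$ is* symmetric *if $\pi\mathcal T(G)=\mathcal T(G)$ for every renaming $\pi$ such that $\pi\mathcal L(G)=\mathcal L(G)$.*

Clark (2014) observed that a strongly learnable class can have only one structure for each language. Closure under renaming turns this into a condition on individual grammars.

**Lemma 1.** *Every grammar produced by an equivariant construction is symmetric. So is every member of a strongly learnable class that is closed under renaming.*

*Proof.* The first claim follows by taking $\pi L=L$ in Definition 1. For the second, let $G$ be in the class and suppose $\pi\mathcal L(G)=\mathcal L(G)$. Then $\pi G$ is in the class and has the same presentations as $G$. On any one of them the learner converges to a grammar structurally equivalent to both. □

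Equivariance can always be obtained by taking enough copies of a grammar.

**Lemma 2.** *There is an equivariant construction on all context-free languages over $\Sigma$ that uses at most $n!$ times the minimum number of nonterminals. There is also one whose grammars have at most $n!$ times the minimum size. In both, $\mathcal G(\pi L)$ is isomorphic to $\pi\mathcal G(L)$.*

*Proof.* From each orbit of languages under renaming choose a representative $L_0$, and a grammar $G_0$ for it that is minimal in the relevant measure. The minimum is the same throughout the orbit. For $L$ in the orbit, take one copy of $\rho G_0$ for each $\rho$ with $\rho L_0=L$. Make the nonterminals of the copies disjoint, except for a shared start symbol, and let $\mathcal G(L)$ be their union. There are at most $n!$ copies.

The union generates every string of $L$. Conversely, interpret each nonterminal as the language it generates in its own copy. This is consistent, since the start symbol generates $L$ in every copy. Each production respects the interpretation, so the union generates nothing outside $L$.

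Finally, $\pi$ carries the copy indexed by $\rho$ in $\mathcal G(L)$ to the copy indexed by $\pi\rho$ in $\mathcal G(\pi L)$. This gives the isomorphism. □

## 4 Lists and Cycles

We want a language that is fixed by every renaming, so we cannot reserve letters for punctuation. We use patterns of equality instead.

**Definition 3.** *A* block *is a string of the form $aaaa$, $abba$ or $abaa$, where $a,b$ are distinct letters. Its* value *is $0$, $1$ or $\#$ respectively. The value of a string of blocks is the string of their values.*

**Lemma 3.** *Apply one renaming to a prefix of a block and another to the rest of it. If the result is a block, it has the same value.*

*Proof.* For each of the three pairs of adjacent letters, record whether they are equal. The three values give the patterns $(=,=,=)$, $(\ne,=,\ne)$ and $(\ne,\ne,=)$. Any two of these differ in two places, and the operation changes at most one place. □

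An *arc* is an ordered pair of distinct letters. A *2-cycle* consists of arcs $(a,b),(b,a)$, and a *triangle* of arcs $(a,b),(b,c),(c,a)$, listed in any order. We divide the arcs into
$$O_1=\{(a_i,a_j)\mid i<j\},\qquad O_2=\{(a_i,a_j)\mid i>j\}.$$
Every 2-cycle and every triangle meets both sets.

**Definition 4.** *An* item *is a string of blocks with value $\#u\#v\#w$, where $u,v,w\in\{0,1\}^*$. The parts that encode $u,v,w$ are its three* fields. *If its first block is $abaa$, its* tag *is $(a,b)$. An item with tag $(a,b)$*

- *has a* left fault *if $v\ne u^R$, and then it* raises *the arc $(a,b)$;*
- *has a* right fault *if $w\ne v^R$, and then it raises the arc $(b,a)$.*

Here $u^R$ is the reversal of $u$. An item may have both faults. A *list* is a concatenation of zero or more items. Its division into items is unique, since blocks have a fixed length and every third $\#$ begins an item.

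**Definition 5.** *A list is* cyclic *if the multiset of all the arcs it raises is exactly a 2-cycle or exactly a triangle. $L_n$ is the set of lists that are not cyclic.*

A renaming preserves values and acts on the tags, so it preserves cyclicity. Hence $\pi L_n=L_n$ for all $\pi$.

## 5 A Grammar with Seven Nonterminals

We give the productions as schemes. The symbols $\mathbf 0$, $\mathbf 1$ and $\#$ stand for any block with that value, and $\mathbf b$ for any block with value $0$ or $1$. Each occurrence is chosen independently.
$$
\begin{aligned}
W&\to\lambda\mid \mathbf b\,W\\
E&\to\#\mid \mathbf 0\,E\,\mathbf 0\mid\mathbf 1\,E\,\mathbf 1\\
D&\to\mathbf b\,D\,\mathbf b\mid\mathbf 0\,W\#W\,\mathbf 1\mid\mathbf 1\,W\#W\,\mathbf 0\mid\mathbf b\,W\#\mid\#W\,\mathbf b\\
U&\to\lambda\mid\#W\#W\#W\,U
\end{aligned}
$$
Thus $W$ generates all fields and $U$ all lists. Among the strings of blocks with value $u\#v$, where $u,v\in\{0,1\}^*$, $E$ generates those with $v=u^R$ and $D$ those with $v\ne u^R$.

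For an arc $e=(a,b)$ we use two abbreviations, each standing for either of two strings:
$$
\begin{aligned}
\mathrm{raise}(e)&:\quad abaa\,D\,\#\,W\quad\text{or}\quad babb\,W\,\#\,D,\\
\mathrm{check}(e)&:\quad abaa\,E\,\#\,W\quad\text{or}\quad babb\,W\,\#\,E.
\end{aligned}
$$
The first derives exactly the items that raise $e$. The second derives exactly the items tagged $(a,b)$ or $(b,a)$ that do not raise $e$. For $i=1,2$ add the productions
$$X_i\to\lambda\mid\mathrm{check}(e)\,X_i\qquad(e\in O_i).$$
Then $X_i$ generates the lists that raise no arc of $O_i$. The start symbol has three kinds of production.

1. $S\to X_1\mid X_2$.
2. $S\to X_i\ \mathrm{raise}(e)\ X_i\ \mathrm{raise}(f)\ X_i$, whenever $e,f$ is not a 2-cycle and every arc that completes $e,f$ to a triangle lies in $O_i$.
3. $S\to U\ \mathrm{raise}(e)\ U\ \mathrm{raise}(f)\ U\ \mathrm{raise}(g)\ U$, whenever $e,f,g$ is not a triangle.

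The arcs in a production need not be distinct. Call this grammar $G_n$. Its nonterminals are $S,X_1,X_2,U,W,E,D$. Its rank is bounded independently of $n$, so its size is polynomial in $n$.

**Lemma 4.** $\mathcal L(G_n)=L_n$.

*Proof.* The grammar generates only lists. Suppose it generates a cyclic one. The first production is not of kind 1, since the cycle meets both $O_1$ and $O_2$. It is not of kind 3, since then $e,f,g$ would be all the raised arcs and would form a triangle. If it is of kind 2, the cycle is a triangle $e,f,g$ with $g\in O_i$. The arc $g$ joins a different pair of letters from $e$ and from $f$, so it is raised by a third item. That item lies in a part generated by $X_i$, which is impossible.

Conversely, take a list that is not cyclic, and let $k$ be the number of its items that have a fault.

- If $k\le1$, at most one arc is raised, since a lone item with both faults would make the list cyclic. Kind 1 applies.
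- If $k=2$, we can choose one raised arc from each faulty item without forming a 2-cycle. If each item has one fault, this is because the list is not cyclic. Otherwise some item offers two arcs, and at most one of them completes a 2-cycle with the other choice. At most one arc completes the chosen pair to a triangle, so kind 2 applies for some $i$.
- If $k=3$, the same argument gives one arc from each faulty item without forming a triangle. Kind 3 applies.
- If $k\ge4$, take arcs $e_1,\dots,e_4$ raised by four different items. If $e_1,e_2,e_3$ and $e_1,e_2,e_4$ are both triangles, then $e_3=e_4$, and $e_1,e_3,e_4$ is not a triangle. So kind 3 applies. □

## 6 Symmetric Grammars

The idea of the lower bound is that a derivation can compare the middle field of a long item with one neighbour, but not with both. In a list without faults, each item therefore leaves an arc unchecked. The unchecked arcs must avoid 2-cycles and triangles, so they form a linear order. The grammar $G_n$ uses just two orders. A symmetric grammar has to use all of them, and it cannot share a nonterminal between two.

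### 6.1 Cutting and Joining Trees

**Lemma 5.** *In a skeleton of a grammar of rank at most $R$, mark at least $t$ positions, where $t>1$. Some span contains at least $t$ and fewer than $Rt$ marked positions.*

*Proof.* Take a lowest node whose span has at least $t$ marked positions. It is interior, and each of its at most $R$ children has fewer than $t$. □

Given a family of spans, put two positions in the same *cell* if they belong to exactly the same members of the family. Spans are nested or disjoint. So the cell of a position is determined by the smallest member containing it, or by there being none, and $q$ spans give at most $q+1$ cells.

**Lemma 6.** *Let $I_0,\dots,I_m$ be intervals of length at least two, and let $A_0,\dots,A_m$ be nonterminals of a grammar $H$. Let $Y$ be a set of strings of equal length, each having a derivation tree in which every $I_k$ is a span with label $A_k$. Choose $y_c\in Y$ for each cell $c$. Then the string that agrees with $y_c$ on each cell $c$ is in $\mathcal L(H)$.*

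*Proof.* Cut each tree at the nodes at $I_0,\dots,I_m$. The piece rooted at $I_k$ starts from $A_k$. Its nonterminal leaves are the labels of the maximal listed intervals properly inside $I_k$. Its terminal leaves occupy the other positions of $I_k$, which form a cell if there are any. The top piece starts from $S$ and accounts in the same way for the positions outside all the intervals.

Take the piece for each cell $c$ from the tree of $y_c$, and take pieces without terminals from any of the trees. The labels agree at the cuts, so the pieces join to form a derivation tree for the required string. □

### 6.2 Test Strings

Fix $R\ge2$ and put
$$m=(R+1)n(n-1),\qquad q=m+1,\qquad \ell=q^7.$$
Let $K_{n,R}$ be the set of lists that have $m$ items and $\ell$ blocks in every field. These lists have length $N=12m(\ell+1)$. We will use the estimates
$$q\ge19,\qquad q>6R,\qquad n!\le2^{n^2}\le2^q,\qquad N^{2q}\le q^{18q}\le2^{5q^2}.\tag{1}$$
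The last follows from $N\le12q^8\le q^9$ and $q\le2^{q/4}$.

Up to the end of Lemma 9, suppose that $H$ is a grammar with the following properties.

- **(H1)** $H$ has rank at most $R$.
- **(H2)** $L_n\cap K_{n,R}\subseteq\mathcal L(H)\subseteq L_n$.
- **(H3)** $\pi\mathcal T(H)=\mathcal T(H)$ for every renaming $\pi$.
- **(H4)** $H$ has fewer than $n!$ nonterminals.

For each array $z\in\{0,1\}^{m\times\ell}$, with rows $z_1,\dots,z_m$, we define a list $x_z\in K_{n,R}$. Its $i$th item has value $\#z_i\#z_i^R\#z_i$. The tags run through $O_1$ in a fixed order, $2R+2$ times, and we call each pass a *round*. All blocks other than the first block of an item are written with $a=a_1$ and $b=a_2$. The list $x_z$ has no faults, so it is in $\mathcal L(H)$.

Each *coordinate* $(i,j)$ of the array is carried by three blocks, one in each field of item $i$. An interval *separates* the coordinate if it contains some but not all of these twelve positions.

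**Lemma 7.** *Every skeleton of $H$ with yield $x_z$ has spans $I_0,\dots,I_m$, each of length at least two, such that*

1. *$I_0$ contains one round and is disjoint from another;*
2. *for $1\le i\le m$, $I_i$ separates at least $3q^6$ coordinates of item $i$.*

*Proof.* Let $\Lambda$ be the length of a round. Marking all positions, Lemma 5 gives a span $I_0$ of length at least $2\Lambda$ and less than $2R\Lambda$. It contains a round, and it meets at most $2R+1$ of the $2R+2$ rounds.

For $I_i$, mark the $4\ell$ positions of the first field of item $i$. Take a span that contains at least $2\ell/R$ and fewer than $2\ell$ of them. Suppose it misses the third field. Then it separates every coordinate whose first block it meets, and there are at least $\ell/(2R)$ of these. If instead it meets the third field, it contains the whole second field. It then separates every coordinate whose first block it does not contain, and there are more than $\ell/2$ of these. By (1), $\ell/(2R)\ge3q^6$. □

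For each $z$ fix a skeleton $t_z\in\mathcal T(H)$ with yield $x_z$, and spans as in Lemma 7. The *density* of a set of arrays is the fraction of all arrays that it contains. There are at most $N^{2q}$ sequences of $q$ intervals. So one sequence $I_0,\dots,I_m$ is chosen for a set $Z$ of density at least $2^{-5q^2}$. We now fix this sequence and its cells.

At most $2q$ blocks are cut by an end of one of these intervals. Hence item $i$ has at least $3q^6-2q\ge2q^6$ separated coordinates none of whose blocks is cut. For such a coordinate, the blocks in the three fields lie in cells $c_1,c_2,c_3$, which are not all equal. There are at most $(q+1)^3\le2q^3$ triples of cells. We can therefore fix a set $J_i$ of $q^3$ such coordinates that have the same triple $(c_1,c_2,c_3)$.

**Definition 6.** *Item $i$ is* loose on the left *if $c_1\ne c_2$ for this triple, and* loose on the right *if $c_2\ne c_3$.*

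Every item is loose on at least one side. These notions depend only on the fixed intervals and the sets $J_i$. In particular they do not depend on which letters or nonterminals occur in a tree.

### 6.3 Introducing Faults

By (H3), for each $z\in Z$ and each renaming $\pi$ we can fix a derivation tree $d_{z,\pi}$ with skeleton $\pi t_z$. Let $Z_{\pi,\rho}$ be the set of $z\in Z$ for which $I_0$ has the same label in $d_{z,\pi}$ and $d_{z,\rho}$. Call $(\pi,\rho)$ *frequent* if $Z_{\pi,\rho}$ has density at least $2^{-6q^2}$.

**Lemma 8.** *Let $(\pi,\rho)$ be frequent, and let $Q$ be a set of at most three item numbers. Then $\mathcal L(H)$ contains a list in $K_{n,R}$ such that*

1. *the items inside $I_0$ have the test strings' tags renamed by $\rho$, and the items disjoint from $I_0$ have them renamed by $\pi$;*
2. *each item in $Q$ has faults on exactly its loose sides, and no other item has a fault.*

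*Proof.* For $z\in Z_{\pi,\rho}$, replace the subtree at $I_0$ in $d_{z,\pi}$ by the subtree at $I_0$ in $d_{z,\rho}$. This gives a derivation tree with the same spans as $t_z$. Its yield $y_z$ is $x_z$ with $\rho$ applied inside $I_0$ and $\pi$ applied outside.

By (H2), $y_z$ is a string of blocks. Since $I_0$ contains a whole round, no block is cut by both of its ends. Lemma 3 then shows that $y_z$ has the same value as $x_z$. Its tags do not depend on $z$ and satisfy condition 1. Moreover, $y_z$ and $y_{z'}$ can differ only in the blocks of coordinates where $z$ and $z'$ differ.

In the new trees, the labels of $I_0,\dots,I_m$ can be chosen in at most $(n!)^q\le2^{q^2}$ ways. So they are constant on a set $Z'\subseteq Z_{\pi,\rho}$ of density at least $2^{-7q^2}$.

Let $J=\bigcup_{i\in Q}J_i$. By averaging, we can fix the entries outside $J$ so that at least a fraction $2^{-7q^2}$ of their completions lie in $Z'$. From these completions in $Z'$ we choose one array $z^c$ for each cell $c$, so that any two of them differ on every $J_i$ with $i\in Q$. This can be done greedily. Each choice excludes at most a fraction $3\cdot2^{-q^3}$ of all completions, there are never more than $q$ earlier choices, and
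$$3q\cdot2^{-q^3}<2^{-7q^2}.$$

By Lemma 6, the string $y$ that agrees with $y_{z^c}$ on each cell $c$ is in $\mathcal L(H)$. Outside the blocks of $J$, all the strings $y_{z^c}$ agree letter for letter, and so $y$ agrees with them. Each block of $J$ lies in one cell and is copied whole. Thus $y$ is a list in $K_{n,R}$ with the required tags, and every coordinate outside $J$ carries three equal bits.

Finally, let $i\in Q$ have the triple $(c_1,c_2,c_3)$. On $J_i$ its three fields carry the entries of $z^{c_1}$, $z^{c_2}$ and $z^{c_3}$ respectively. So it has a left fault exactly when $c_1\ne c_2$, and a right fault exactly when $c_2\ne c_3$. □

**Lemma 9.** *No grammar satisfies (H1)–(H4).*

*Proof.* By (H2), none of the lists given by Lemma 8 is cyclic.

First take $\pi$ and $\rho$ to be the identity. This pair is frequent, since $Z_{\pi,\rho}=Z$. If an item were loose on both sides, choosing it alone for $Q$ would give a cyclic list. So each item has exactly one loose side. Call the arc that a fault on this side would raise, under the test strings' tags, its *loose arc*.

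Choose a round inside $I_0$ and a round disjoint from $I_0$. Let $\tau$ and $\tau'$ be their respective sets of loose arcs. Each set contains exactly one of $(a,b)$ and $(b,a)$ for every pair of distinct letters.

If $\tau$ contained a triangle, choosing its three items for $Q$ would give a cyclic list. Hence $\tau$ is transitive, and is a strict linear order on $\Sigma$. If $\tau'\ne\tau$, some item of one round and some item of the other would have opposite loose arcs, and choosing these two would give a cyclic list. Hence $\tau'=\tau$.

Now by (H4), for each $z\in Z$ two of the $n!$ trees $d_{z,\pi}$ give $I_0$ the same label. So the sets $Z_{\pi,\rho}$ with $\pi\ne\rho$ cover $Z$. There are fewer than $(n!)^2\le2^{q^2}$ of them, so some pair with $\pi\ne\rho$ is frequent.

In the lists that Lemma 8 gives for this pair, faults on the loose sides of the inner round raise the arcs of $\rho\tau$. Those of the outer round raise the arcs of $\pi\tau$. Only the identity preserves a finite linear order, so $\rho\tau\ne\pi\tau$. Thus there are letters $a,b$ with $(a,b)\in\rho\tau$ and $(b,a)\in\pi\tau$. Choosing the two corresponding items for $Q$ gives a cyclic list, a contradiction. □

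**Theorem 1.** *For every $n\ge3$, the language $L_n$ over $n$ letters has a grammar with seven nonterminals, and every symmetric grammar for it has at least $n!$ nonterminals. The bound applies to the grammar assigned to $L_n$ by any equivariant construction, and to any grammar for $L_n$ in a strongly learnable class closed under renaming.*

*Proof.* The small grammar is given by Lemma 4. Let $H$ be a symmetric grammar for $L_n$, and choose $R\ge2$ no smaller than its rank. Every renaming fixes $L_n$, so $H$ satisfies (H1)–(H3). By Lemma 9 it fails (H4). The last claim is Lemma 1. □

Together with Lemma 2, this places the best worst-case ratio for nonterminals, over equivariant constructions on all context-free languages, between $n!/7$ and $n!$.

## 7 Finite Languages

One might hope to avoid Theorem 1 by staying within Clark's two classes. We show that the same obstruction occurs there when we measure total size. Let
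$$F_n=L_n\cap K_{n,2}.$$
This is a nonempty finite language, fixed by every renaming, and all its strings have the same length.

**Lemma 10.** $F_n\in\mathfrak L_{\rm P}\cap\mathfrak L_{\rm MJ}$.

*Proof.* The lattice is finite, so it has finitely many primes and no infinite chains. All the strings admitted by any one context have the same length. So the unit is $\{\lambda\}$, and every other closed set $X$ under consideration consists of strings of one positive length $k$.

Say that $X$ *splits at* $j$, where $0<j<k$, if it is the product of its set of prefixes of length $j$ and its set of suffixes of length $k-j$. In any factorisation of $X$, each factor has strings of only one length, so the factorisation is determined by the places where it splits $X$. Each factor has the form $\{y\mid lyr\in X\}$ and is therefore closed.

If $X$ splits at $j$, its other splitting places are exactly those of the two factors. It follows that splitting $X$ at all such places gives a factorisation into nonunit primes, and that there is no other. Hence $F_n\in\mathfrak L_{\rm P}$.

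For each letter $a$, some string of $F_n$ contains the block $aaaa$. No other block begins with $aaa$, so the context of the last letter of this block admits only $a$. Thus $\{a\}$ is closed, MSI, JSI and prime, which gives condition 2 for $\mathfrak L_{\rm MJ}$. Condition 1 holds because the lattice is finite. The members of $M$ consist of nonempty strings of bounded length, so the sets of sequences in condition 3 are finite. □

**Theorem 2.** *For every $n\ge3$, the finite language $F_n\in\mathfrak L_{\rm P}\cap\mathfrak L_{\rm MJ}$ has a grammar of size $n^{O(1)}$, and every symmetric grammar for it has size at least $n!$. The bound applies to the grammar assigned to $F_n$ by any equivariant construction, and to any grammar for $F_n$ in a strongly learnable class closed under renaming.*

*Proof.* For $R=2$ the length $N$ is polynomial in $n$. A finite automaton with polynomially many states recognises $K_{n,2}$, by storing the current position and the letters read so far in the current block. The grammar $G_n$ has bounded rank and polynomial size, so the usual intersection construction gives a grammar of polynomial size for $F_n$.

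Let $G$ be a symmetric grammar for $F_n$. Remove its useless nonterminals, which does not change its skeletons. Replace each production whose right hand side has length $k>2$ by a right-branching sequence of binary productions, using $k-2$ fresh nonterminals. The resulting grammar $H$ generates $F_n$, has rank at most two, and has at most $|G|$ nonterminals.

The skeletons of $H$ are those of $G$ with every node of more than two children expanded to the right. This operation commutes with renaming. So $H$ satisfies (H1)–(H3) with $R=2$, and Lemma 9 gives $|G|\ge n!$. The remaining claims are Lemmas 1 and 10. □

## 8 Example

Let $\Sigma=\{a,b,c\}$, in that order. Table 1 shows how $G_3$ treats some lists whose raised arcs come from different items.

| Raised arcs | In $L_3$? | A start production that applies |
|---|---|---|
| none | yes | $S\to X_1$ or $S\to X_2$ |
| $(a,b),(b,c)$ | yes | $S\to X_2$ |
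| $(b,c),(c,a)$ | yes | kind 2, with $X_1$ excluding $(a,b)$ |
| $(a,b),(b,a),(a,c)$ | yes | kind 3 |
| $(a,b),(b,a)$ | no | none |
| $(a,b),(b,c),(c,a)$ | no | none |

Table 1: Some lists over three letters.

Now take a list without faults whose rounds have the tags $(a,b),(a,c),(b,c)$. Write L for an item whose first two fields form a constituent, and R for one whose last two do. The nonterminal $X_1$ brackets every round as LLL, and $X_2$ brackets every round as RRR.

Exchanging $a$ and $b$ in the grammar leaves the language unchanged, but the image of $X_1$ now brackets every round as RLL. So $G_3$ is not symmetric. A learner that sees only strings cannot tell it from its renamed copy, although their trees differ.

The six renamings of $X_1$ give the patterns LLL, RLL, LLR, RRL, LRR and RRR. The other two patterns, LRL and RLR, would leave a triangle unchecked. Using two different patterns in one list would leave a 2-cycle unchecked. A symmetric grammar must therefore remember, from one round to the next, which of six patterns it is using.

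## 9 Discussion and Conclusion

Clark (2015) presents his two constructions as extremes and expects other choices of nonterminals to be useful. Our results limit what any equivariant choice can achieve. Even on the languages that both constructions cover, it cannot stay within a factor $2^{O(n)}$ of the smallest grammar. If it extends to all context-free languages, its number of nonterminals cannot be bounded by any function of the minimum number alone. Neither statement depends on using the lattice, and neither is avoided by relaxing isomorphism to structural equivalence.

The reason is the indeterminacy of smallest grammars that Clark points out. A weak learner may return any one of several equally good grammars. A strongly learnable class closed under renaming must use a grammar that includes all the renamed versions of its own trees. Theorem 1 shows that taking disjoint copies can be the best way to do this, up to a constant factor.

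The assumption about renaming is necessary, since without it one can take the alphabetically first smallest grammar. The growing alphabet is also necessary, since by Lemma 2 the cost over a fixed alphabet is a constant factor. Lemma 2 concerns only the existence of canonical grammars. We do not claim that they can be learned efficiently, or that Clark's constructions meet its bound.

We leave two questions open. The grammar $G_n$ is ambiguous, and we do not know the cost of symmetry when the small grammar is required to be unambiguous. Also, Theorem 2 has to be stated for size, because every finite language has a symmetric grammar with one nonterminal. We do not know whether the gap in Theorem 1 occurs for infinite languages within $\mathfrak L_{\rm P}$ or $\mathfrak L_{\rm MJ}$.
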